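# The Worst-Case Tail Index of S-DIGing: Power-Law Overshoot in Variance-Reduced Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-DIGing algorithm combines gradient tracking with the SAGA estimator and converges linearly in mean square. This paper asks how far that guarantee can be strengthened toward a bound on every sample path. We consider $m$ agents with symmetric positive semi-definite weights, each holding $q\ge2$ functions that are $\mu$-strongly convex and $L_f$-smooth. The step-size satisfies $\alpha\le1/(48L_f)$, and $L_f/\mu$ exceeds an absolute constant. For every such step-size, we construct scalar quadratics on which the largest error of a run has a power-law tail and all high moments diverge. On networks that mix fast enough relative to the step-size, the worst-case tail index has order $m/(\alpha L_f)$ when $\alpha\mu q\le1/600$. It has order $mq$, up to a logarithm, when $\alpha\mu q\ge96$. Increasing the step-size by a constant factor can therefore raise the index by a factor of order $L_f/\mu$. On a ring with $\alpha L_fq\le1$, the factor $m$ becomes $\min\{m,(\alpha L_f)^{-1/2}\}$.

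## I. Introduction

In many learning and estimation tasks, the agents of a network must minimize a sum of local objectives, each an average over many samples. Variance-reduced methods evaluate one sample per agent and iteration, and they keep a table of old gradients to cancel the sampling noise. Their guarantees are usually stated in expectation, although a user observes a single run.

The mean-square theory is well developed. Mokhtari and Ribeiro [4] brought the SAGA estimator [3] to networks. Li et al. [1] combined it with the DIGing algorithm [2] and called the result S-DIGing. Xin, Khan and Kar [5] analyzed the same recursion as GT-SAGA and deduced almost sure linear convergence from a mean-square bound. Sharper complexities are known for SVRG-based variants [6], and worst-case rates of deterministic gradient tracking are studied in [7]. For centralized SAG and SAGA, Zhu, Heath and Mitra [8] obtain high-probability bounds by controlling how long a function stays unsampled.

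Theorem 1 of [1] states a stronger property: almost surely, $\|x_{k+1}-x^*\|^2\le(1+\delta)^{-1}\|x_k-x^*\|^2$. Its proof, however, concerns a Lyapunov function in conditional expectation. The two statements differ greatly for the overshoot $M=\sup_k\|x_k-x^*\|$. Mean-square linear convergence gives $\mathbb EM^2<\infty$, while the pathwise inequality would make $M$ bounded. We study the number $p^\star$ of moments of $M$ that are finite in the worst case.

Power laws in random recursions go back to Kesten [9]. They have been found in stochastic gradient descent when single steps can be expansive [10], [11]. Closest to our question, Durmus et al. [12] show that linear stochastic approximation with a fixed step-size admits, in general, only polynomial concentration, of an order that depends on the step-size. In our setting every plain stochastic gradient step is a contraction. The expansion comes from stale table entries, as in iterations with unbounded delays [15]. To our knowledge, the order of $p^\star$ was not known even for SAGA.

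Let $\kappa=L_f/\mu$. Our results assume equal sample sizes $q\ge2$, symmetric positive semi-definite weights and $\alpha L_f\le1/48$. They involve an effective number of agents $m_\alpha\in[1,m]$, which equals $m$ for a single agent and for the uniformly weighted complete graph.

1. For $\kappa\ge1200$, $p^\star$ is finite on every network and for every such step-size. Hence no deterministic bound on the iterates holds over the function class.
2. If also $\alpha\mu q\le1/600$, then
$$c\,\frac{m_\alpha}{\alpha L_f}\le p^\star\le C\,\frac{m}{\alpha L_f}.$$
3. If instead $\alpha\mu q\ge96$, then
$$c\,m_\alpha q\ln\Big(2+\frac{\alpha\mu q}{m_\alpha}\Big)\le p^\star\le C\,mq\ln(2+\alpha\mu q).$$
For SAGA ($m=1$), both regimes are thus determined up to constants, and $p^\star$ need not be monotone in $\alpha$.
4. On a ring with $\alpha L_fq\le1$ and $\kappa$ above an absolute constant, $p^\star$ has order $\min\{m,(\alpha L_f)^{-1/2}\}/(\alpha L_f)$. So $m_\alpha$ cannot be replaced by $m$.

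Section II defines the problem, and Section III recalls the algorithm. Section IV bounds the tail from above. Section V constructs the examples, and Section VI concludes.

*Notations:* For a stacked vector $v=(v^1,\dots,v^m)$, $\|v\|$ is the Euclidean norm and $|v|_\infty=\max_i\|v^i\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A bar denotes an average over $h=1,\dots,q$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute.

## II. Problem Definition

### A. Problem Formulation

The agents solve
$$\min_{\tilde x\in\mathbb R^n}\ \sum_{i=1}^mf_i(\tilde x),\qquad f_i=\frac1q\sum_{h=1}^qf_i^h,\qquad q\ge2.\tag{1}$$
The minimizer is $\tilde x^*$, and $x^*=1_m\otimes\tilde x^*$.

**Assumption 1.** The weight matrix $\mathcal W$ is symmetric, doubly stochastic and positive semi-definite, and its graph is connected.

**Assumption 2.** Every $f_i^h$ is $\mu$-strongly convex and has an $L_f$-Lipschitz gradient.

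**Assumption 3.** The step-size satisfies $0<\alpha L_f\le1/48$.

These assumptions hold throughout. The conditions of [1, Theorem 1] imply $\alpha L_f<1/(3\kappa)$, so Assumption 3 covers all step-sizes allowed there once $\kappa\ge16$. We write
$$a=\alpha L_f,\qquad b=\alpha\mu,\qquad W=\mathcal W\otimes I,\qquad L=I-W.$$

### B. Quantities of Interest

*1) Tail index:* Let $x_k$ be the iterates of S-DIGing and $M=\sup_k\|x_k-x^*\|$. The tail index of an instance is $\sup\{p\ge0:\mathbb EM^p<\infty\}$. For given $\mathcal W,q,\mu,L_f,\alpha$, we let $p^\star$ be its infimum over all dimensions and all instances satisfying Assumption 2.

*2) Effective number of agents:* Define
$$K=\max\Big\{1,\ \sup_{j\ge0}(j+1)\|\mathcal W^j-\mathcal W^{j+1}\|_\infty\Big\},\qquad \tau=\Big\lfloor\frac1{24Ka}\Big\rfloor,\qquad m_\alpha=\frac1{\max_i[\mathcal W^{2\tau}]_{ii}}.\tag{2}$$
Thus $m_\alpha$ measures how many agents are averaged within $\tau$ rounds. It is related to the effective number of neighbors of [14].

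For $\mathcal W=1_m1_m^{\rm T}/m$ we have $K\le2$ and $\tau\ge1$, so $m_\alpha=m$. If $\mathcal W$ has spectral gap $\gamma$, then
$$\|\mathcal W^j-\mathcal W^{j+1}\|_\infty\le\min\{2,\sqrt m\exp(-\gamma j)\},\qquad[\mathcal W^{2\tau}]_{ii}\le1/m+\exp(-2\gamma\tau).$$
Hence $K=O(\gamma^{-1}\ln(2m))$, and $m_\alpha\ge m/2$ whenever $a\le c\gamma^2/\ln^2(2m)$.

## III. Algorithm Description

### A. Review of S-DIGing

All estimates $x_0^i$ and table points $z_0^{i,h}$ start at $0$. At iteration $k$, agent $i$ draws $t=t_k^i$ uniformly from $\{1,\dots,q\}$, independently of all other draws. It computes
$$g_k^i=\nabla f_i^t(x_k^i)-\nabla f_i^t(z_k^{i,t})+\frac1q\sum_h\nabla f_i^h(z_k^{i,h}),$$
sets $z_{k+1}^{i,t}=x_k^i$, and keeps its other table points. With $y_0=g_0$, the network updates
$$x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+g_{k+1}-g_k.\tag{3}$$
The $\sigma$-field $\mathcal F_k$ is generated by the draws before iteration $k$.

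### B. Primal-Dual Form of the Error

Let $e_k=x_k-x^*$, $\zeta_k^{i,h}=z_k^{i,h}-\tilde x^*$, and
$$\varphi_i^h(v)=\alpha\big[f_i^h(\tilde x^*+v)-f_i^h(\tilde x^*)-\langle\nabla f_i^h(\tilde x^*),v\rangle\big].$$
This function is $b$-strongly convex and $a$-smooth, with minimum value $0$ at $0$. Put
$$d_k^{i,h}=\nabla\varphi_i^h(e_k^i)-\nabla\varphi_i^h(\zeta_k^{i,h}),\qquad d_k^i=d_k^{i,t_k^i},\qquad u_k^i=d_k^i+\frac1q\sum_h\nabla\varphi_i^h(\zeta_k^{i,h}).$$
Then $u_k^i=\alpha(g_k^i-\nabla f_i(\tilde x^*))$ and $d_0=0$. Choose $\lambda_0$ in the range of $L$ with $(L\lambda_0)^i=\alpha\nabla f_i(\tilde x^*)$. The primal-dual form found in [1] reads
$$e_{k+1}=W^2e_k-u_k-L\lambda_k,\qquad\lambda_{k+1}=\lambda_k+Le_{k+1}.\tag{4}$$
Indeed, both (3) and (4) give $e_1=e_0-\alpha g_0$ and the first equality in
$$(\mathsf s-W)^2e=-(\mathsf s-1)u=-(\mathsf s-1+1/q)\,d,\tag{5}$$
where $(\mathsf sv)_k=v_{k+1}$ is the forward shift. The second equality holds because the table average in $u_k$ changes by $d_k/q$.

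## IV. Tail Analysis

Write $M_k=\max_{j\le k}\|e_j\|$ and $\theta_k=\max_{j\le k}|e_j|_\infty$. Table points are past iterates, so $\|\zeta_k^{i,h}\|\le\theta_k$. Define
$$S(e,\lambda)=\tfrac12e^{\rm T}(I-\tfrac12L^2)e+\tfrac12\|\lambda\|^2\ \ge\ \tfrac14\|e\|^2.$$
The first lemma rearranges the Lyapunov computation of [1].

**Lemma 1.** For any $e,\lambda,u$, let $e^+=W^2e-u-L\lambda$ and $\lambda^+=\lambda+Le^+$. Then
$$S(e^+,\lambda^+)-S(e,\lambda)\le-\langle e,u\rangle+2\|u\|^2.$$

*Proof:* Along an eigenvector of $W$ with eigenvalue $w\in[0,1]$, the left side equals
$$-e^+u-\tfrac18(1-w)(1+3w)(e^++e)^2-\tfrac18(1+w)^2(e^+-e)^2.$$
This is at most $-eu-u(e^+-e)-\frac18(e^+-e)^2\le-eu+2u^2$. ∎

Let $D_i^h(v,v')=\varphi_i^h(v)-\varphi_i^h(v')-\langle\nabla\varphi_i^h(v'),v-v'\rangle$. We measure the tables by
$$T_k=\sum_{i,h}D_i^h(0,\zeta_k^{i,h}).$$
This is the sum of the conjugate functions at the stored gradients, as in dual methods [13]. Suppressing $k$, set
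$$X_i^h=D_i^h(e^i,\zeta^{i,h}),\qquad Y_i^h=\varphi_i^h(e^i)+D_i^h(0,\zeta^{i,h}),\qquad Z_i^h=X_i^h-4\|d^{i,h}\|^2.$$
A superscript $t$ refers to the index drawn by the agent.

**Lemma 2.** On every sample path,
$$\langle e^i,\nabla\varphi_i^h(\zeta^{i,h})\rangle=Y_i^h-X_i^h,\tag{6}$$
$$T_{k+1}-T_k-\langle e_k,d_k\rangle+4\|d_k\|^2=-\sum_iZ_i^t,\tag{7}$$
$$\tfrac56X_i^h\le Z_i^h\le X_i^h\le Z_i^h+16aY_i^h,\tag{8}$$
$$X_i^h\le a\|e^i\|^2+2D_i^h(0,\zeta^{i,h}),\qquad(X_i^h)^2\le6a\theta_k^2Y_i^h.\tag{9}$$

*Proof:* Drop the indices. Identity (6) follows by expanding the definitions. Applying it also with $\zeta=e$ and subtracting gives $\langle e,d\rangle=D(0,e)-D(0,\zeta)+X$, which yields (7).

Convexity and smoothness imply $\|\nabla\varphi(v)-\nabla\varphi(v')\|^2\le2aD(v,v')$. Hence $\|d\|^2\le2aX$, and also $\|d\|^2\le2\|\nabla\varphi(e)\|^2+2\|\nabla\varphi(\zeta)\|^2\le4aY$. This gives (8).

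Finally, (6) gives $X\le Y+\|e\|\sqrt{2aD(0,\zeta)}$. Young's inequality yields the first part of (9). Since $Y\le a\theta_k^2$, we also have $X\le(1+\sqrt2)\theta_k\sqrt{aY}$. ∎

The next lemma shows that a large error cannot be concentrated on few agents, whatever indices are drawn.

**Lemma 3.** There is a deterministic $\theta_\circ<\infty$ such that $\theta_k\le\max\{\theta_\circ,\,6M_k/\sqrt{m_\alpha}\}$ for all $k$.

*Proof:* If $\tau=0$, then $m_\alpha=1$ and the claim is immediate. Otherwise let $\Pi=\sum_{j<\tau}\mathsf s^{\tau-1-j}W^j$, so that $\Pi(\mathsf s-W)=\mathsf s^\tau-W^\tau$. Apply $\Pi^2$ to (5) and use $\mathsf s-1=(\mathsf s-W)-L$ to get
$$(\mathsf s^\tau-W^\tau)^2e=-\big[\Pi(\mathsf s^\tau-W^\tau)-\Pi^2L\big]u.$$
The bracket has degree less than $2\tau$ in $\mathsf s$. The power $W^j$ occurs at most $j+1$ times in $\Pi^2$. So the $\infty$-norms of the coefficients of the bracket sum to at most $2\tau+2\tau K\le4K\tau$.

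Moreover, $|u_j|_\infty\le3a\theta_j$, and $|W^\tau v|_\infty\le\|v\|/\sqrt{m_\alpha}$ by the Cauchy–Schwarz inequality. For $2\tau\le j\le k$ we obtain
$$|e_j|_\infty\le|W^\tau(2e_{j-\tau}-W^\tau e_{j-2\tau})|_\infty+12Ka\tau\,\theta_k\le\frac{3M_k}{\sqrt{m_\alpha}}+\frac{\theta_k}2.$$
Take $\theta_\circ$ to be the largest of the finitely many possible values of $\theta_{2\tau}$. ∎

**Lemma 4.** Let $V_k$ be $\mathcal F_k$-measurable, with $V_k\ge c_0\|e_k\|^2$ for some $c_0\in(0,1]$. Suppose that
$$V_{k+1}-V_k\le\sum_i\xi_k^i+\varrho_k(1+\|e_k\|),\qquad\sum_i\xi_k^i\le V_k,$$
where $\varrho_k\ge0$ is deterministic and summable, and $\xi_k^i$ is determined by $\mathcal F_k$ and $t_k^i$. Suppose also that, for some $\beta>0$ and every $\theta>0$,
$$\mathbb E[\exp(\beta\xi_k^i/\theta^2)\mid\mathcal F_k]\le1\quad\text{on the event }\{\theta_k\le\theta,\ V_k\le m_\alpha\theta^2\}.\tag{10}$$
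Then $\mathbb P(M>t)\le(R/t)^p$ for all $t>0$, with $p=c_0\beta m_\alpha/150$ and a deterministic $R<\infty$.

*Proof:* For a level $v$, put $\theta^2=180v/(c_0m_\alpha)$. There is $v_0$ such that every $v\ge v_0$ satisfies
$$v\ge V_0,\qquad\theta\ge\theta_\circ,\qquad\big(1+\sqrt{5v/c_0}\big)\sum_k\varrho_k\le v.$$
Let $k_1$ and $k_2$ be the first times at which $V_k$ exceeds $v$ and $5v$. If $k_1<\infty$, then $V_{k_1}\le3v$, so $k_1<k_2$.

For $k<k_2$ we have $M_k^2\le5v/c_0$. Lemma 3 then shows that the event in (10) occurs. Since the agents draw independently,
$$\exp\Big(\frac\beta{\theta^2}\sum_{k_1\le j<\min\{k,k_2\}}\ \sum_i\xi_j^i\Big)$$
is a supermartingale. If $k_2<\infty$, the double sum reaches $5v-3v-v=v$. The maximal inequality gives
$$\mathbb P(k_2<\infty)\le\exp(-c_0\beta m_\alpha/180)\,\mathbb P(k_1<\infty).$$
Apply this with $v=5^jv_0$ for $j=0,1,\dots$. The claim follows from $M^2\le\sup_kV_k/c_0$ and $2/(180\ln5)\ge1/150$. ∎

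**Theorem 1.** Under Assumptions 1–3, there is a deterministic $R<\infty$, depending on the instance, $\mathcal W$ and $\alpha$, such that $\mathbb P(M>t)\le(R/t)^p$ for all $t>0$, with

(i) $p=c\,m_\alpha/(\alpha L_f)$ in all cases;

(ii) $p=c\,m_\alpha q\ln(2+\alpha\mu q/m_\alpha)$ if $\alpha\mu q\ge96$.

In addition, $\sum_k\mathbb E\|x_k-x^*\|^2<\infty$.

*Proof of (i):* Take $V_k=S(e_k,\lambda_k)+T_k\ge\frac14\|e_k\|^2+T_k$. The table average in $u^i$ has squared norm at most $2a\bar Y_i$. By (6), its inner product with $e^i$ is $\bar Y_i-\bar X_i$. Lemma 1, (7) and (8) therefore give
$$V_{k+1}-V_k\le\sum_i\big[\bar X_i-Z_i^t-(1-8a)\bar Y_i\big]\le\sum_i\xi^i,\qquad\xi^i=\bar Z_i-Z_i^t-\tfrac12\bar Y_i.$$
By (9), $\sum_i\xi^i\le a\|e_k\|^2+2T_k/q\le V_k$.

Since $Z_i^h\ge0$, we may use $\exp(-y)\le1-y+y^2/2$ for $y\ge0$. Together with (9), this gives, for $s>0$ and $\theta_k\le\theta$,
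$$\ln\mathbb E[\exp(s\xi^i)\mid\mathcal F_k]\le3as^2\theta^2\bar Y_i-\tfrac s2\bar Y_i.$$
Thus (10) holds with $\beta=1/(6a)$, and Lemma 4 applies. The last assertion of the theorem follows from $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\frac b4\|e_k\|^2$.

*Proof of (ii):* We compare the mean table point with a moving average of the iterates. The same comparison is used in [3] to relate SAGA to Finito. Note that $q\ge96/b\ge4608$.

*Step 1: a second copy of (4).* Define
$$\nu_0=e_0,\qquad\eta_k=e_k-\nu_k,\qquad\nu_{k+1}=\nu_k+\eta_k/q,\qquad\tilde d=-q(\mathsf s-W)^2\nu.$$
Since $e=q(\mathsf s-1+1/q)\nu$, equation (5) shows that $\psi=\tilde d-d$ satisfies $\psi_{k+1}=(1-1/q)\psi_k$. The vector $\psi_0$ is deterministic. Expanding the definition gives
$$\tilde d_k=\eta_k-\eta_{k+1}-2L\eta_k-qL^2\nu_k.\tag{11}$$
With $\omega_k=L(q\nu_k+\eta_k)$, the pair $(\eta_k,\omega_k)$ therefore obeys (4) with input $\tilde d_k$.

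By (11), the increment of $\langle\nu_k,\eta_k\rangle+q\nu_k^{\rm T}L\nu_k$ equals
$$-\langle\nu_k,\tilde d_k\rangle-q\|L\nu_k\|^2+\frac1q\big(\langle\eta_k,\eta_{k+1}\rangle+\eta_k^{\rm T}L\eta_k\big).$$
The last term is at most $(3\|\eta_k\|^2+\|\eta_{k+1}\|^2)/(2q)$. Set
$$U_k=S(\eta_k,\omega_k)+\langle\nu_k,\eta_k\rangle+q\nu_k^{\rm T}L\nu_k-\frac{\|\eta_k\|^2}{2q}.$$
Lemma 1 and Young's inequality give
$$U_{k+1}-U_k\le-\langle e_k,\tilde d_k\rangle+2\|\tilde d_k\|^2+\frac2q\|\eta_k\|^2,\qquad U_k\ge\frac{\|\eta_k\|^2}{16}-2\|\nu_k\|^2.\tag{12}$$

*Step 2: the Lyapunov function.* Let $\bar\zeta_k$ stack the mean table points, let $\delta_k=\nu_k-\bar\zeta_k$, and take $V_k=U_k+T_k+4\|\delta_k\|^2$. We have $T_k\ge\frac{bq}2\|\bar\zeta_k\|^2\ge48\|\bar\zeta_k\|^2$ and $3\|\nu_k\|^2\le4\|\delta_k\|^2+12\|\bar\zeta_k\|^2$. Hence
$$V_k\ge\tfrac1{16}\|\eta_k\|^2+\|\nu_k\|^2+\tfrac34T_k\ge\tfrac1{17}\|e_k\|^2+\tfrac34T_k.\tag{13}$$

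Put $Q_i^h=\|e^i-\zeta^{i,h}\|^2$ and $G_i=\|e^i-\bar\zeta^i\|^2$. The table update gives $\delta_{k+1}^i=(1-\frac1q)\delta_k^i+\frac1q(\zeta^{i,t}-\bar\zeta^i)$. By convexity,
$$\|\delta_{k+1}^i\|^2-\|\delta_k^i\|^2\le\frac1q\big(2Q_i^t+2G_i-\|\delta_k^i\|^2\big).$$
Also $\|\eta_k^i\|^2\le2G_i+2\|\delta_k^i\|^2$. Strong convexity and (8) give $Z_i^t\ge\frac b3Q_i^t$. Combine these bounds with (7), (12) and $8/q\le b/12$ to obtain
$$V_{k+1}-V_k\le\sum_i\xi^i+\|\psi_k\|\|e_k\|+4\|\psi_k\|^2,\qquad\xi^i=\frac{12}qG_i-\frac b4Q_i^t.$$
By (13), $\sum_i\xi^i\le\frac{24}q(\|e_k\|^2+\|\bar\zeta_k\|^2)\le V_k$.

*Step 3: the exponential moment.* Let $\Sigma_i=\bar Q_i-G_i$ be the variance of the table points of agent $i$, and let $\Theta=\max\{1,bq/(3m_\alpha)\}$. On the event in (10),
$$G_i\le4\theta^2,\qquad\Sigma_i\le\min\{\theta^2,\,2T_k/(bq)\}\le\theta^2/\Theta.$$
For a random variable $y\ge0$, the Cauchy–Schwarz inequality gives
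$$\mathbb E\exp(-y)\le1-\mathbb E\frac y{1+y}\le1-\frac{(\mathbb E\sqrt y)^2}{1+\mathbb Ey}.$$
Set $\beta=\sigma q/48$, with $\sigma>0$ to be chosen, and take $y=\beta bQ_i^t/(4\theta^2)$. The conditional mean of $\sqrt{Q_i^t}$ is at least $\sqrt{G_i}$, so
$$\ln\mathbb E[\exp(\beta\xi^i/\theta^2)\mid\mathcal F_k]\le\frac{\sigma G_i}{4\theta^2}-\ln\Big(1+\frac{G_i/\theta^2}{1/\Theta+192/(\sigma bq)}\Big).$$
The right side is convex in $G_i$ and vanishes at $0$. It suffices to make it nonpositive at $G_i=4\theta^2$.

For $\sigma\ge1/2$, the denominator is at most $\min\{5,129/\Theta\}$, because $bq\ge\max\{96,3\Theta\}$. Hence $\sigma=\max\{1/2,\ln(1+\Theta/33)\}$ works. Lemma 4 with $c_0=1/17$ completes the proof. ∎

**Remark 1.** Theorem 1 gives $x_k\to x^*$ almost surely. By dominated convergence, every moment of $\|x_k-x^*\|$ of order below $p$ tends to zero. By Hölder's inequality, it does so linearly whenever the mean-square convergence is linear. The proof of (i) also applies to unequal sample sizes $q_i\ge2$.

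## V. Worst-Case Examples

If the strongly curved functions go unsampled for a while, their stored gradients keep pushing the iterate after it has passed the minimizer. Sampling them again stores the enlarged error. Each repetition multiplies the error by a constant and has a fixed probability, which produces a power law.

### A. Blocked Sampling

Let $n=1$. Fix a set $B$ of agents, an integer $1\le r<q$ and a curvature $\ell\in[\mu,L_f]$. Consider
$$f_i^h(\tilde x)=\tfrac12\ell_i^h(\tilde x-\tilde x^*)^2+c_i\tilde x,\qquad\sum_ic_i=0.\tag{14}$$
For $i\in B$ and $h\le r$, we set $\ell_i^h=\ell$ and call the function *sharp*. All other functions have $\ell_i^h=\mu$ and are called *flat*.

A schedule labels each iteration as *free* or *blocked*. Let $\mathcal E_k$ be the event that no sharp function is drawn in a blocked iteration before time $k$. Given $\mathcal E_k$, the draws remain independent and are uniform on the allowed sets.

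For $i\in B$, let $\zeta^\flat$ and $\zeta^\sharp$ be the averages of $\zeta^{i,h}$ over the flat and the sharp entries. Put $A_\flat=b(q-r)$ and $A_\sharp=\alpha\ell r$. The conditional means of $(e,\lambda,\zeta^\flat,\zeta^\sharp)$, for which we keep the same letters, obey a linear recursion on $\mathbb R^m\times1_m^\perp\times\mathbb R^B\times\mathbb R^B$. It consists of (4), with $u=be$ outside $B$, and the following rules inside $B$:
$$\text{free:}\quad u=\frac{A_\flat+A_\sharp}q\,e,\qquad\zeta^\flat\leftarrow\zeta^\flat+\frac{e-\zeta^\flat}q,\qquad\zeta^\sharp\leftarrow\zeta^\sharp+\frac{e-\zeta^\sharp}q;\tag{15}$$
$$\text{blocked:}\quad u=b(e-\zeta^\flat)+\frac{A_\flat\zeta^\flat+A_\sharp\zeta^\sharp}q,\qquad\zeta^\flat\leftarrow\zeta^\flat+\frac{e-\zeta^\flat}{q-r},\qquad\zeta^\sharp\leftarrow\zeta^\sharp.\tag{16}$$
The *period map* is the linear map given by $N_2$ free iterations followed by $N_1$ blocked ones.

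**Lemma 5.** Suppose that the period map has spectral radius at least $2$, and let
$$\bar p=2|B|N_1\log_2\frac q{q-r}.$$
Then, for some choice of $\tilde x^*$ and $(c_i)$ in (14), there is an instance-dependent $c'>0$ with
$$\mathbb P(M>t)\ge c't^{-\bar p}\quad(t\ge1),\qquad\limsup_{k\to\infty}\big(\mathbb E\|x_k-x^*\|^p\big)^{1/k}>1\quad(p\ge\bar p).\tag{17}$$

*Proof:* Let $\mathcal R$ be the span of the mean states reached from all choices of $\tilde x^*$ and $(c_i)$ under all finite schedules. It is invariant under free and blocked steps. We show that it is the whole space.

Taking $\tilde x^*=0$ gives every state $(0,\lambda,0,0)$. One step then gives every $(e,0,0,0)$ with $e\perp1_m$. Taking $\tilde x^*=-1$ and $c_i=0$ gives $(1_m,0,1_B,1_B)$. A free step leaves its table coordinates unchanged and strictly lowers $\sum_ie^i$. Hence $\mathcal R$ contains every $(e,0,0,0)$. From these states, a blocked step supplies all $\zeta^\flat$ directions, and a free step then supplies all $\zeta^\sharp$ directions.

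Take a left eigenvector of the period map with eigenvalue of modulus at least $2$. Some reachable state is not annihilated by it. Fix the corresponding instance and initial schedule, append $j$ periods, and let $k$ be the final time. In the rest of this proof, constants may depend on the instance.

The mean state at time $k$ has norm at least $c2^j$. Table points are past iterates, and $\lambda_k=\lambda_0+L\sum_{s=1}^ke_s$. Therefore, for large $j$,
$$\mathbb E[M_k\mid\mathcal E_k]\ge2t_j\ \text{ with }\ t_j=c2^j/j,\qquad\mathbb P(\mathcal E_k)\ge c2^{-j\bar p/2}.$$
It follows that $\mathbb E[M1_{\{M>t_j\}}]\ge t_j\mathbb P(\mathcal E_k)$. Theorem 1 gives $\mathbb EM^2<\infty$, so the Cauchy–Schwarz inequality yields
$$\mathbb P(M>t_j)\ge ct_j^22^{-j\bar p}\ge ct_j^{-\bar p}.$$
Since $t_{j+1}\le2t_j$, the first claim follows, and it forces $\bar p>2$. For $p\ge\bar p$, Jensen's inequality gives $\sum_{s\le k}\mathbb E\|e_s\|^p\ge\mathbb P(\mathcal E_k)t_j^p$, which grows exponentially. ∎

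### B. Arbitrary Networks

**Lemma 6.** Let $B$ contain all agents, and suppose that $A_\flat\le\min\{1,A_\sharp\}/600$. Put
$$A=\max\{1,A_\flat+A_\sharp\},\qquad N_1=\Big\lceil\frac{168q}{\min\{1,A_\sharp\}}\Big\rceil,\qquad N_2=\Big\lceil\frac qA\Big\rceil.$$
Then the period map has spectral radius at least $2$.

*Proof:* The states with $\lambda=0$ and equal values at all agents form an invariant subspace, on which (4) reads $e\leftarrow e-u$. Let $\mathsf F$ and $\mathsf B$ be the $3\times3$ matrices of the free and blocked phases in the coordinates $(e,\zeta^\flat,\zeta^\sharp)$.

The entries of $\mathsf F$ lie in $[0,1]$ and vanish outside the diagonal and the first column. Since $A/q\le1/2$,
$$\mathsf F_{31}\ge\frac{N_2}q\Big(1-\frac Aq\Big)^{N_2-1}\ge\frac1{4A}.$$

In a blocked step, $b(e-\zeta^\flat)$ is $A_\flat$ times the increment of $\zeta^\flat$. After $j\le N_1$ blocked steps,
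$$e_j=e_0-\frac{jA_\sharp}q\zeta^\sharp-A_\flat\Big(\zeta_j^\flat-\zeta_0^\flat+\frac1q\sum_{s<j}\zeta_s^\flat\Big).$$
Let $H$ be the maximum of $|e_j|$ and $|\zeta_j^\flat|$ over the phase. The last term has modulus at most $A_\flat(2+N_1/q)H\le H/3$. Also, $\zeta_j^\flat$ is a convex combination of $\zeta_0^\flat$ and earlier values of $e$. With $\Gamma=N_1A_\sharp/q\ge84A$, this gives
$$H\le\max\big\{|\zeta_0^\flat|,\ \tfrac32(|e_0|+\Gamma|\zeta^\sharp|)\big\}.$$
Starting from the three unit vectors, we find
$$|\mathsf B_{11}|\le\tfrac32,\qquad|\mathsf B_{12}|,|\mathsf B_{22}|\le1,\qquad\mathsf B_{33}=1,\qquad\mathsf B_{13}\le-\Gamma/2.$$
Thus $\operatorname{tr}(\mathsf{BF})\le\frac92-\frac\Gamma{8A}\le-6$, and one of the three eigenvalues has modulus at least $2$. ∎

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $q\ge2$ and $\kappa\ge1200$. There is a scalar quadratic instance satisfying Assumption 2 for which (17) holds with
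$$\bar p\le\begin{cases}2000\,m/(\alpha L_f),&\alpha\mu q\le1/600,\\ C\,mq\ln(2+\alpha\mu q),&\alpha\mu q>1/600.\end{cases}$$
In particular, $p^\star\le\bar p$.

*Proof:* Let $B$ contain all agents, and take $\ell=L_f$. Whenever Lemma 6 applies, Lemma 5 gives
$$\bar p\le\frac{500\,mq}{\min\{1,ar\}}\ln\frac q{q-r}.$$

If $bq\le1/600$, take $r=\min\{\lfloor q/2\rfloor,\lceil1/a\rceil\}$. Then $A_\flat\le1/600$, and either $A_\sharp\ge1$ or $A_\flat/A_\sharp\le2/\kappa$. So Lemma 6 applies. Since $\ln\frac q{q-r}\le2r/q$, we get $\bar p\le1000\,m\max\{r,1/a\}\le2000\,m/a$.

If $bq>1/600$, take $q-r=\min\{\lfloor q/2\rfloor,\lfloor1/(600b)\rfloor\}\ge1$. Then $A_\flat\le1/600$ and $A_\sharp\ge\kappa bq/2\ge1$. Lemma 6 applies again, and $q/(q-r)\le\max\{3,1200bq\}$. ∎

**Remark 2.** Theorem 2 rules out the pathwise inequality in [1, Theorem 1], even with an instance-dependent deterministic prefactor. It is consistent with mean-square linear convergence, and with almost sure linear convergence with a random prefactor. The table is responsible. The table-free update $x_{k+1}^i=\sum_j\mathcal W_{ij}(x_k^j-\alpha\nabla f_j^{t_k^j}(x_k^j))$ applies one of finitely many contractions at each step, so its iterates have a deterministic bound.

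**Remark 3.** Take one agent or the uniformly weighted complete graph, with $\kappa\ge1200$ and $q\ge4608\kappa$. Theorems 1 and 2 give
$$p^\star\asymp\frac{mq}\kappa\quad\text{at }\alpha=\frac1{600\mu q},\qquad\qquad p^\star\asymp mq\quad\text{at }\alpha=\frac{96}{\mu q}.$$
At the smaller step-size, avoiding a few sharp functions is enough to cause growth. At the larger one, the term $-\frac b4Q_i^t$ in the proof of Theorem 1(ii) provides dissipation from every function, including the flat ones.

### C. Ring Networks

On a long ring, it is enough to block a short arc.

**Theorem 3.** Let $\mathcal W$ be the ring on $m\ge3$ agents with self-weight $1/2$ and neighbor weights $1/4$. There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, $\alpha L_f\le1/48$ and $2\le q\le1/(\alpha L_f)$, then
$$p^\star\asymp\frac{\min\{m,(\alpha L_f)^{-1/2}\}}{\alpha L_f}.$$

*Proof:* *Step 1: the lower bound.* Let $\Omega$ be the cyclic shift and $\Omega_\pm=(I\pm\Omega)/2$. Then $\mathcal W=\Omega_+\Omega_+^{\rm T}$ and $I-\mathcal W=\Omega_-\Omega_-^{\rm T}$. The binomial distribution with parameters $(j,1/2)$ is unimodal, and its largest mass is at most $(j+1)^{-1/2}$. Hence $\|\Omega_-\Omega_+^j\|_\infty\le(j+1)^{-1/2}$, and $K=1$.

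By unimodality, the probabilities of two residue classes modulo $m$ differ by at most the largest mass. Thus $[\mathcal W^{2\tau}]_{ii}\le1/m+(4\tau+1)^{-1/2}$. Theorem 1(i) gives the lower bound.

*Step 2: the instance.* We fix a large constant $C_1$ and then a large integer $\Lambda$. Constants in $O(\cdot)$ do not depend on $\Lambda$. Set
$$\kappa_0=\max\{1200,\Lambda^3\},\qquad N_1=\lceil\Lambda^2/a\rceil,\qquad N_2=\Lambda q\le N_1/\Lambda,\qquad N=N_1+N_2.$$
If $m\le\lceil C_1\sqrt{N_1}\rceil$, the upper bound follows from Theorem 2, because $bq\le1/\kappa$.

Otherwise, let $B$ be an arc of $\lceil C_1\sqrt{N_1}\rceil$ agents and let $r=\lfloor q/2\rfloor$. Choose $\ell$ so that $A_\sharp/q=8/N_1$. Then $\ell\in[\mu,L_f]$ and $bN_1\le2/\Lambda$. By Lemma 5, it suffices to show that the period map has spectral radius at least $2$, since then $\bar p\le2|B|N_1\le C\Lambda^3a^{-3/2}$.

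*Step 3: an approximate period map.* Write (4) as $\chi\leftarrow J\chi-\mathcal Iu$, where $\chi=(e,\lambda)$ and $\mathcal Iu=(u,Lu)$. Use the norm $\sqrt{2S}$, in which $\|J\|\le1$ by Lemma 1. Let $P$ be the coordinate projection onto $B$, and let $[\chi]_e$ denote the $e$-component of $\chi$. Define
$$\mathcal H=\frac8{N_1}\sum_{j<N_1}J^j\mathcal I,\qquad\mathcal C\chi=\frac1q\sum_{j<N_2}\Big(1-\frac1q\Big)^{N_2-1-j}[J^j\chi]_e,\qquad\mathcal M=J^N-\mathcal HP\mathcal C.$$

Each input has norm $O(1/N_1)$ times that of the state, and the table updates are convex combinations. So the state grows by a factor $O(1)$ during a period. The map $\mathcal M$ is obtained by omitting three contributions:

- the inputs of the free phase, of total size $O(N_2/N_1)$;
- the inputs of the blocked phase other than $A_\sharp\zeta^\sharp/q$, of total size $O(bN_1)$;
- the table values that survive the free phase, whose weight is at most $\exp(-\Lambda)$.

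In the coordinates $(\chi,\zeta)$, the period map is therefore
$$\begin{pmatrix}\mathcal M&0\\O(1)&0\end{pmatrix}+O(1/\Lambda).$$
After the table coordinates are multiplied by $\Lambda^{-1/2}$, it is within $O(\Lambda^{-1/2})$ of $\mathcal M\oplus0$.

*Step 4: an eigenvalue of $\mathcal M$.* Along an eigenvector of $L$ with eigenvalue $l=1-w$,
$$I-J=l\begin{pmatrix}1+w&1\\-w^2&l\end{pmatrix},\tag{18}$$
and the matrix multiplying $l$ has determinant $1$.

For real $\rho\le-3$, we have $\mathcal C(\rho I-J^N)^{-1}\mathcal H=h_\rho(L)$ for a real scalar function $h_\rho$. So $\Psi(\rho)=I+Ph_\rho(L)P$ is symmetric, and it tends to $I$ as $\rho\to-\infty$. At $l=0$,
$$h_{-3}(0)=-2\big(1-(1-1/q)^{N_2}\big)\le-3/2.$$
By (18), $\|J^j-I\|=O(jl)$ on each mode, so $h_{-3}(l)\le-3/2+O(N_1l)$.

The normalized sine arch $v$ supported on $B$ has $v^{\rm T}Lv=O(|B|^{-2})$. Hence $v^{\rm T}\Psi(-3)v\le-1/2+O(C_1^{-2})$, and we fix $C_1$ to make this negative. By continuity of the smallest eigenvalue, $\Psi(\rho_0)v'=0$ for some $\rho_0<-3$ and $v'\ne0$. Then $v'=Pv'$, and $\chi=-(\rho_0I-J^N)^{-1}\mathcal Hv'$ satisfies $P\mathcal C\chi=v'$ and $\mathcal M\chi=\rho_0\chi$.

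*Step 5: the eigenvalue survives the perturbation.* By (18), $\mathcal H$ has norm $O(1/(N_1l))$ on a mode with $l>0$. Let $P_0$ be the spectral projection of $L$ onto $[0,C_2/N_1]$, with the constant $C_2$ so large that $\|\mathcal H(I-P_0)P\mathcal C\|\le1/10$.

The eigenvalues of $L$ are $\sin^2(\pi j/m)$, so $P_0$ has rank at most $1+m\sqrt{C_2/N_1}$. Its diagonal is constant. Thus $P_0P$ has squared Frobenius norm $|B|\operatorname{rank}(P_0)/m=O(1)$. Truncating the singular values of $\mathcal HP_0P\mathcal C$ at $1/10$ gives
$$\mathcal M\oplus0=\mathcal A_0+F,\qquad\|\mathcal A_0\|\le6/5,$$
where $F$ has rank and norm $O(1)$. The rescaled period map is $\mathcal A_1+F$, with $\|\mathcal A_1-\mathcal A_0\|=O(\Lambda^{-1/2})$.

For large $\Lambda$, the functions
$$\Delta_j(z)=\det\big(I-z(I-z\mathcal A_j)^{-1}F\big),\qquad j=0,1,$$
are holomorphic on $|z|\le1/2$. Their zeros are reciprocals of eigenvalues of $\mathcal A_j+F$. They reduce to determinants of bounded size with bounded entries. Hence $|\Delta_j|\le C_3$ for a constant $C_3$, and $|\Delta_1-\Delta_0|=O(\Lambda^{-1/2})$. Also $\Delta_1(0)=1$ and $\Delta_0(1/\rho_0)=0$.

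Suppose that $\Delta_1$ has no zero in $|z|<1/2$. Harnack's inequality for $\ln(C_3/|\Delta_1|)$ then gives $|\Delta_1|\ge C_3^{-4}$ on $|z|\le1/3$. For large $\Lambda$, this fails at $z=1/\rho_0$. The period map therefore has an eigenvalue of modulus greater than $2$. ∎

## VI. Conclusion

Under Assumptions 1–3, the mean-square convergence of S-DIGing extends to moments of order proportional to $m_\alpha/(\alpha L_f)$, and to order at least proportional to $m_\alpha q$ when $\alpha\mu q\ge96$. For large condition numbers, scalar quadratics show that it never extends to all moments. When $m_\alpha\asymp m$, the first order is optimal for $\alpha\mu q\le1/600$, and the second is optimal up to a logarithm.

The results concern the exponent of the tail. We have not optimized the absolute constants or the instance-dependent prefactors. Three questions remain open: where the transition lies in the window $1/600<\alpha\mu q<96$, whether $m_\alpha$ can be removed from the logarithm in Theorem 1(ii), and what the index is on slowly mixing networks outside the setting of Theorem 3.

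## References

[1] H. Li, L. Zheng, Z. Wang, Y. Yan, L. Feng, and J. Guo, "S-DIGing: A stochastic gradient tracking algorithm for distributed optimization," arXiv preprint, Oct. 2019.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[3] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *NIPS*, 2014.

[4] A. Mokhtari and A. Ribeiro, "DSA: Decentralized double stochastic averaging gradient algorithm," *J. Mach. Learn. Res.*, 2016.

[5] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," arXiv:1912.04230.

[6] H. Li, Z. Lin, and Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373.

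[7] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[8] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304.

[9] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, 1973.

[10] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "The heavy-tail phenomenon in SGD," in *ICML*, 2021.

[11] L. Hodgkinson and M. W. Mahoney, "Multiplicative noise and heavy tails in stochastic optimization," in *ICML*, 2021.

[12] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai, "Tight high probability bounds for linear stochastic approximation with fixed stepsize," in *NeurIPS*, 2021.

[13] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *J. Mach. Learn. Res.*, 2013.

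[14] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151.

[15] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 1969.
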